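# A Square-Root Law for Group Influence on ReLU Networks in the Over-parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions describe what one training point does to a prediction. We determine what a small, adversarially chosen group can do. Our setting is infinitely wide ReLU networks with biases, of any depth, trained in the neural tangent kernel (NTK) regime with square loss and regularization $\lambda\in[0,1]$. Classical stability bounds diverge as $\lambda\to0$, and with a smooth activation two inserted points do ruin an interpolating network. We prove that ReLU networks behave differently. If the inputs have dimension greater than one and the labels are realizable, an adversary who sees all $n$ training points needs order

$$k_\star=\sqrt{\frac{n}{\delta_n+\lambda}}+\frac{\lambda n}{\delta_n+\lambda}$$

insertions to cause constant test error, where $\delta_n$ is the mean nearest-neighbor distance. The constants do not depend on the ambient dimension. An attack built from oppositely labeled pairs matches this bound up to a constant factor for every $\lambda$. Without regularization, the threshold is $n^{1/2+1/(2D)}$ for $D$-dimensional data carrying suitably faint noise. It is $\sqrt n$ in a high-dimensional two-cluster model, where that many points reverse almost every prediction.

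## 1 Introduction

Koh and Liang (2017) brought influence functions to deep learning in order to trace predictions back to training points, and one of their first applications was to attack a model through its training set. Zhang and Zhang (2022) computed these influences for wide ReLU networks through the NTK. They showed that the usual implicit Hessian-vector product (IHVP) estimate deteriorates under weak regularization, and they related its error to the density of the data. They also observed that the most influential samples contribute most to the complexity $\sqrt{\mathcal Y^\top \mathbf K^{-1}\mathcal Y}$.

Behind this line of work is a basic question: *how many training points does it take to control an over-parameterized network?* Regularization gives a partial answer, since it limits the effect of $k$ points to order $\sqrt{k/\lambda}$ in kernel norm. This says nothing about a network that interpolates. In that case two nearby points with opposite labels make the kernel norm arbitrarily large, so one might expect no guarantee at all.

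We answer the question in the NTK regime, including at interpolation. Our contributions are as follows.

- We bound the joint influence of any $k$ inserted, deleted or relabeled points with bounded residuals. At most test inputs it is of order at most $\min\{k,\sqrt{k/\lambda}\}\sqrt{(\delta_n+\lambda)/n}$, even if the points are chosen after seeing the data and are arbitrarily close together (Theorem 1). Hence $o(k_\star)$ insertions are harmless (Theorem 2).
- We construct an attack whose cost is governed by the largest complexity of any labeling of the training inputs (Theorem 3). It shows that $k_\star$ is the exact order of the threshold in a low-dimensional and in a high-dimensional model, with no logarithmic gap (Theorem 4).
- We trace the protection to the kink of the activation. The ReLU NTK satisfies $K^m\preceq mK$ for all large $m$, with constant exactly $m$, and this confines the large norm of an influence coefficient to the vicinity of its training point. For smoother kernels, two points suffice for an attack (Proposition 2).

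## 2 Related Works

### 2.1 Influence of Points and Groups

Koh et al. (2019) and Rubinstein and Hopkins (2026) study how accurately influence functions and Newton steps predict the removal of a group in convex problems. Sun and Valaee (2026) compute removal effects for infinitely wide networks in the dual space. These works concern estimating an effect, whereas we ask how large it can be. General bounds on its size for kernel machines (Bousquet and Elisseeff 2002; Christmann and Steinwart 2007) involve inverse powers of $\lambda$.

### 2.2 Poisoning and Interpolation

Hayase and Oh (2023) design backdoors with the NTK and point out the long-range effect of nearby points with opposite labels, which our attack also exploits. Gosch et al. (2024) compute dataset-specific certificates from the NTK by mixed-integer programming. Wang, Mianjy and Arora (2021) bound the corruption that stochastic gradient descent tolerates. Analyses of interpolating kernel machines mostly treat random label noise (Mallinar et al. 2022; Barzilai and Shamir 2024) or perturbed test inputs (Hou 2026). We know of no earlier guarantee for the interpolating NTK against arbitrarily placed points, and of no earlier sharp threshold.

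### 2.3 Sources of the Techniques

Singularity analysis of the NTK is due to Chen and Xu (2021); see also Bietti and Bach (2021). For subexponential sequences, the ratio of the coefficients of $\phi^m$ and $\phi$ tends to $m$ (Chover, Ney and Wainger 1973). We need a one-sided inequality for every coefficient. Our localization lemma was inspired by the weighted energy estimates of Mayboroda and Maz'ya (2014) for polyharmonic equations in arbitrary domains. The quantity $\mathcal R$ below is a radius of information, whose rate for Sobolev spaces on domains is known (Krieg and Sonnleitner 2024).

## 3 Preliminaries

### 3.1 Notations

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. The training set $(\mathcal X,\mathcal Y)=\{x_i,y_i\}_{i=1}^n$, with $n\ge2$, is drawn i.i.d. from $\mathcal D$, and $(x,y)\sim\mathcal D$ is an independent test point. We write $\|h\|_{L^q}=(\mathbb E_x|h(x)|^q)^{1/q}$ and

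$$\delta_n=\mathbb E\min_{i\le n/2}\|x-x_i\|\le2 .$$

For kernels, $K^m$ is the pointwise power, and $K\preceq K'$ means that $K'-K$ is positive semidefinite. Unless stated otherwise, the constants $c,C>0$ depend only on the architecture and on the parameters $\gamma,\Gamma,B$ below. They do not depend on $n,d,k$ or $\lambda$.

### 3.2 Network Models and Their NTK

Let

$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$

A fully connected ReLU network with $L\ge1$ hidden layers has the normalized NTK $K(x,x')=\phi(x^\top x')$ (Jacot, Gabriel and Hongler 2018), where

$$\phi=\sum_{l=0}^{L}\omega_l\,\Sigma_l\prod_{j=l}^{L-1}\kappa_0(\Sigma_j),\qquad \Sigma_0(t)=\beta_0+(1-\beta_0)t,\qquad \Sigma_l=\beta_l+(1-\beta_l)\kappa_1(\Sigma_{l-1}).$$

The numbers $\beta_l\in[0,1)$ encode the bias variances, and the layer weights $\omega_l\ge0$ sum to one. We assume that the first layer has a bias ($\beta_0>0$) and that some hidden layer is trained ($\omega_L<1$). For $L=1$ and $\omega_0=1$, this is twice the kernel of Zhang and Zhang (2022) on the inputs $(\sqrt{1-\beta_0}\,x,\sqrt{\beta_0})$.

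Let $\mathbb H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(\cdot,x)$. Fix $\lambda\in[0,1]$. The *fit* to labels $r$ on inputs $\mathcal Z=(z_1,\dots,z_N)$ minimizes

$$\|h\|_{\mathbb H}^2+\lambda^{-1}\sum_p(h(z_p)-r_p)^2. \tag{1}$$

For $\lambda=0$ the inputs are required to be distinct, and the second term is read as the constraint $h(z_p)=r_p$. The fit equals $\sum_p r_p\,\alpha(z_p,\cdot)$, with influence coefficients

$$\alpha(z_p,x)=\sum_{i}K(x,z_i)\,[(\mathbf K_{\mathcal Z}+\lambda \mathbf I)^{-1}]_{ip}.$$

The trained network $f_{ntk}$ is the fit to $(\mathcal X,\mathcal Y)$. The complexity of a labeling $\xi$ of $\mathcal X$ is

$$\mathcal C(\xi)=\sqrt{\xi^\top(\mathbf K_{\mathcal X}+\lambda\mathbf I)^{-1}\xi},$$

and its square is the minimum value of (1).

### 3.3 Assumptions on the Data

**(A1)** (Spread) For some $\gamma>1$, we have $\sup_{z\in\mathbb S}\mathbb E\|x-z\|^{-\gamma}\le\Gamma$.

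**(A2)** (Realizable labels) Almost surely $y=f^*(x)\in\{-1,1\}$, where $\|f^*\|_{\mathbb H}\le B$.

Assumption (A1) holds whenever balls of radius $\rho$ have probability $O(\rho^D)$ for some $D>1$. It requires neither a density nor a manifold.

## 4 Group Influence for Over-parameterized ReLU Networks

We first express the effect of editing a group through the coefficients $\alpha$. For one deletion, this identity appears in Zhang and Zhang (2022).

**Proposition 1.** *Let $f'$ be the fit after inserting, deleting or relabeling $k$ points, and let $\mathcal Z$ consist of $\mathcal X$ and the inserted inputs. Then $f'-f_{ntk}=\sum_p r_p\,\alpha(z_p,\cdot)$, where $r$ vanishes outside the edited points. Here $r_p=y_p-f_{ntk}(z_p)$ for an insertion, $r_p=f'(z_p)-y_p$ for a deletion, and $r_p$ is the change of label for a relabeling.*

Indeed, adding a point labeled by the current prediction leaves the minimizer of (1) unchanged. Both predictors are therefore fits on $\mathcal Z$, and fits are linear in the labels.

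Next we measure how much freedom the training inputs leave to a function of unit norm. Define

$$\|h\|_{\mathcal X}^2=\|h\|_{\mathbb H}^2+\lambda^{-1}\sum_{i=1}^n h(x_i)^2,\qquad \mathcal R=\sup\{\|h\|_{L^1}:\|h\|_{\mathcal X}\le1\}.$$

For $\lambda=0$, the supremum is over functions that vanish on $\mathcal X$.

**Theorem 1.** *Assume (A1). For every $\mathcal X$, every finite list $\mathcal Z$ containing $\mathcal X$, and every vector $r$,*

$$\Big\|\sum_p r_p\,\alpha(z_p,\cdot)\Big\|_{L^{2/3}}\le C\,\mathcal R\,\min\Big\{\|r\|_1,\ \frac{\|r\|_2}{\sqrt\lambda}\Big\}. \tag{2}$$

*Moreover, $\mathbb E\,\mathcal R\le C\sqrt{(\delta_n+\lambda)/n}$.*

Inequality (2) is deterministic, so it covers edits chosen with full knowledge of the data. It makes no assumption on the labels.

The main point is the $\|r\|_1$ bound, because $\|\alpha(z_p,\cdot)\|_{\mathbb H}$ itself is unbounded. We show that damping $\alpha(z_p,\cdot)$ within distance $\rho$ of $z_p$ leaves a function of squared norm $O(1/\rho)$, wherever the other inputs lie. Away from the edited points, a group of size $k$ thus acts like a perturbation of norm $O(k)$. The proof is in Appendix B.

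To state the consequence for classification, let $\operatorname{err}(f)=\Pr[yf(x)\le0]$. Let $\operatorname{Err}_k$ be the supremum of $\operatorname{err}(f')$ over all insertions of at most $k$ points of $\mathbb S$ with labels in $[-1,1]$. This is a function of the training set.

**Theorem 2.** *Assume (A1) and (A2). For every $k\ge1$,*

$$\mathbb E\operatorname{Err}_k\le C\Big(\frac{k}{k_\star}\Big)^{1/3},\qquad k_\star=\sqrt{\frac{n}{\delta_n+\lambda}}+\frac{\lambda n}{\delta_n+\lambda}.$$

In particular, $o(\sqrt n)$ arbitrary insertions are harmless in every dimension, even for an interpolating network. Appendix B contains the proof.

## 5 Sharpness of the Bound

### 5.1 An Attack by Pairs

The attack uses directions in which the inputs vary only slightly.

**(A3)** (Faint noise) For a four-dimensional subspace $V$ and some $\eta\in(0,1/2]$, we have $x=\sqrt{1-\eta^2}\,b+\eta e$. Here $b$ is a random unit vector orthogonal to $V$, and $e$ is uniform on the unit sphere of $V$ and independent of $b$.

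Let $\mathcal C_{\max}=\max\{\mathcal C(\xi):\xi\in[-1,1]^n\}$ be the complexity of the hardest labeling.

**Theorem 3.** *Assume (A1)–(A3), and let $A\ge2$. There are $2\lceil A+\lambda A^2\rceil$ points with labels $\sigma\in\{-1,1\}$, chosen without seeing the training set, with the following property. Almost surely, inserting them with one of the labelings $\sigma$ or $-\sigma$ gives*

$$\operatorname{err}(f')\ge\frac12-C(\eta\,\mathcal C_{\max})^{1/4}-C(A\eta)^{-1/2}.$$

When $\eta$ is a small multiple of $1/\mathcal C_{\max}$, order $\mathcal C_{\max}+\lambda\,\mathcal C_{\max}^2$ points therefore bring the network close to random guessing.

The mechanism is a comparison of costs in (1). A pair at distance $2/A$ with opposite labels demands slope $A$. Fitting one pair locally costs about $A$, ignoring it costs about $1/\lambda$, and fitting all pairs with one linear function costs about $A^2$. Beyond $A+\lambda A^2$ pairs, the network adopts the linear function. The clean data do not resist, because memorizing a correction on them takes norm only $O(A\eta\,\mathcal C_{\max})$. Appendix C makes this precise.

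### 5.2 The Effects of Regularization and Density

The two bounds meet in the following models.

**Model I (intrinsic dimension $D>1$).** The dimension $d$ is fixed and (A3) holds. The law $\mu$ of $b$ is fixed. Every ball of radius $\rho\le2$ centered in its support has mass between two constant multiples of $\rho^D$. The support is the union of two disjoint compact sets, and $y$ indicates which one contains $b$.

**Model II (two clusters in high dimension).** We have $x=(y,\nu)/\sqrt2$, where $\nu$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $y\in\{-1,1\}$, and $d\ge5$.

**Theorem 4.**

*(a) In Model I, let $\tau=n^{-1/D}+\lambda$ and $\bar k=\sqrt{n/\tau}+\lambda n/\tau$. Let $\eta=\theta\sqrt{\tau/n}$ with $\theta\in(0,1/2]$. Then*

$$\mathbb E\operatorname{Err}_k\le C(k/\bar k)^{1/3}\ \text{ for } k\ge1,\qquad \mathbb E\operatorname{Err}_k\ge\tfrac12-C\theta^{1/4}\ \text{ for } k\ge4\theta^{-4}\bar k .$$

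*Here $C$ depends only on the architecture, $d$, $\mu$ and the two classes.*

*(b) In Model II, let $\bar k=\sqrt n+\lambda n$. Then*

$$\mathbb E\operatorname{Err}_k\le C(k/\bar k)^{1/3}\ \text{ for } k\ge1,\qquad \mathbb E\operatorname{Err}_k\ge1-C\Big(\frac nd+\frac1{\sqrt n}\Big)\ \text{ for } k\ge C\bar k .$$

*Here $C$ depends only on the architecture.*

The proof is in Appendix C. Part (a) exhibits three regimes.

| Regularization | Order of the threshold |
|---|---|
| $\lambda\le n^{-1/2-1/(2D)}$ | $n^{1/2+1/(2D)}$ |
| $n^{-1/2-1/(2D)}\le\lambda\le n^{-1/D}$ | $\lambda\,n^{1+1/D}$ |
| $n^{-1/D}\le\lambda\le1$ | $n$ |

In this model, the network withstands a constant fraction of poisoned data exactly when $\lambda$ is at least of the order of the spacing of the data. Regularization and density, which Zhang and Zhang (2022) linked to the accuracy of IHVP, thus also set the robustness threshold.

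Model II is of the type used to study benign overfitting, where interpolating linear classifiers tolerate a constant fraction of flipped labels (Chatterji and Long 2021). At $\lambda=0$ and $d\gg n$, part (b) shows that $O(\sqrt n)$ inserted points reverse almost all predictions of the network, although it still fits every clean training point.

**Remark.** Theorem 1 of Zhang and Zhang (2022) states that, for $\lambda>0$, small initialization and polynomial width, a trained two-layer network is close to its kernel predictor at a given test point with high probability. Our proofs leave a constant margin. They therefore carry over to such networks when the inserted points are independent of the initialization. Taking $\lambda=1/n$ keeps the thresholds of Theorem 4 at their ridgeless order.

### 5.3 The Effect of the Activation

Instability of smooth interpolation at nearly coincident points is folklore. The following form of it shows that Theorem 2 depends on the kink.

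**Proposition 2.** *Replace $\phi$ by any series $\sum_j p_jt^j$ with all $p_j>0$ and $\sum_j jp_j<\infty$. Let $\lambda=0$ and $d\ge3$, let $y\in\{-1,1\}$, and let $x$ have a density on $\mathbb S$. Then $\operatorname{Err}_2\ge1/2$ for every training set with distinct inputs.*

This covers the NTKs of tanh and GELU networks with a first-layer bias. It also covers ReLU networks in which only the last layer is trained. See Appendix C.

## 6 Conclusion

We have bounded the influence of an arbitrary group of training points on a wide ReLU network, uniformly down to zero regularization, and we have given a matching attack. The exponent in Model I is sharp in a worst-case sense, since the noise level there is tied to $n$. We do not claim that every distribution attains it. Three questions remain open: (1) the threshold without (A1); (2) the dependence of the constants on depth; (3) the corresponding law for other losses and for networks that learn features.

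## Appendix A: Properties of the Kernel

**Lemma 1.**

1. *We have $\phi(t)=\sum_{j\ge0}p_jt^j$ with $\sum_j p_j=1$ and $p_j\ge c(1+j)^{-3/2}$.*
2. *The function $\Psi(\rho)=\phi(1-\rho^2/2)$, which satisfies $K(x,z)=\Psi(\|x-z\|)$, is real analytic on $[0,2]$. Moreover $|\Psi(\rho)|\le e^{-c\rho}$.*
3. *There is an integer $m_0\ge2$ such that $K^m\preceq mK$ for all integers $m\ge m_0$.*

**Proof.** *Step 1: analytic continuation.* The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients that sum to one. Hence $\phi=\psi\circ\Sigma_0$ for a series $\psi$ of the same kind. So $\phi$ is analytic on the open disc $\Omega=\{t:|\Sigma_0(t)|<1\}$. Since $\beta_0>0$, this disc contains every $t\neq1$ with $|t|\le1$.

Put $s=\sqrt{1-t}$. Suppose that $\Sigma_l=1-c_ls^2+O(s^3)$ is analytic in $s$ near $0$ with $c_l>0$, as is true for $l=0$. Then

$$\vartheta_l=\arccos\Sigma_l=2\arcsin\Big(s\sqrt{(1-\Sigma_l)/(2s^2)}\Big)=\sqrt{2c_l}\,s+O(s^2)$$

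is analytic in $s$. We have $\kappa_0(\Sigma_l)=1-\vartheta_l/\pi$ and

$$\kappa_1(\Sigma_l)=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi}=1-\frac{\vartheta_l^2}{2}+O(\vartheta_l^3),$$

so the hypothesis passes to $l+1$. Because $\omega_L<1$, it follows that near $t=1$

$$\phi(t)=e^{\Lambda(s)},\qquad \Lambda(s)=-a_0s+O(s^2),\qquad a_0>0,$$

where $\Lambda$ is analytic with real coefficients. In particular $\psi$ is not a polynomial. Hence $|\phi|<1$ on $\Omega$, and expanding $\psi(\beta_0+(1-\beta_0)t)$ shows that every $p_j$ is positive. Part 2 follows.

The two descriptions continue $\phi$ analytically to a disc of radius larger than one, slit along $[1,\infty)$. Let $G$ be a real polynomial in $\phi$. For $R>1$ close to one, Cauchy's formula gives

$$[t^j]G=\frac1\pi\int_1^R\operatorname{Im}G(t+i0)\,t^{-j-1}dt+\frac1{2\pi i}\int_{|t|=R}G(t)\,t^{-j-1}dt. \tag{3}$$

On the upper side of the slit, write $t=1+u^2$. Then $s=-iu$ and $\phi=e^{\zeta+i\vartheta}$, where $\zeta=O(u^2)$ and $\vartheta=a_0u+O(u^3)$ are real.

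*Step 2: part 1.* Take $G=\phi$ and a fixed $R$ close to one. Then $\operatorname{Im}G\ge cu$ on the slit. Keeping only $t\le1+1/j$ in the first integral gives $p_j\ge cj^{-3/2}-CR^{-j}$ for large $j$. Since every $p_j$ is positive, part 1 follows.

*Step 3: part 3.* By the Schur product theorem, it suffices to show that $G=m\phi-\phi^m$ has nonnegative coefficients for large $m$.

First let $j\le m^{3/2}$, and put $t=1-m^{-3/2}$. For large $m$,

$$[t^j]\phi^m\le t^{-j}\phi(t)^m\le4e^{-a_0m^{1/4}/2},$$

which is smaller than $mp_j\ge cm^{-5/4}$.

Now let $j>m^{3/2}$, and use (3) with $R=1+1/m$. On the slit $u\le m^{-1/2}$, so $|m\zeta|\le C$ and

$$\operatorname{Im}G=me^{\zeta}\sin\vartheta-e^{m\zeta}\sin m\vartheta\ge(m\vartheta-\sin m\vartheta)-Cmu^3-Cmu^2\min\{1,mu\}.$$

The term in parentheses is at least $c\min\{mu,(mu)^3\}$. The right side is therefore at least $cm^3u^3-Cm^2u^3$ if $mu\le1$, and at least $cmu-Cmu^2$ otherwise. In both cases it is at least $u^3$ for large $m$. So the first term of (3) is at least $cj^{-5/2}$.

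On the circle, write $s=s_1+is_2$ with $s_1\ge0$. Since $\operatorname{Re}s^2\ge-1/m$, we have $s_2^2\le s_1^2+1/m$. In a fixed small neighborhood of $t=1$, this gives

$$\log|\phi|\le-a_0s_1+C(2s_1^2+1/m)\le C/m .$$

For large $m$, the rest of the circle lies in $\Omega$. Thus $|G|\le Cm$ on the circle, and the second term of (3) has modulus at most

$$Cme^{-j/(2m)}\le Cj^{2/3}e^{-j^{1/3}/2}.$$

For large $m$, this is less than $cj^{-5/2}$ for all $j>m^{3/2}$. ∎

We use two facts from Aronszajn (1950). First, for a kernel $K$ with space $\mathbb H$ and any $F\in\mathbb H^{\otimes m}$, the function $x\mapsto F(x,\dots,x)$ has norm at most $\|F\|$ in the space of $K^m$. Second, if $K'\preceq MK$, then the space of $K'$ embeds in $\mathbb H$ with norm at most $\sqrt M$.

**Lemma 2.**

1. *We have $\|gh\|_{\mathbb H}\le C\|g\|_{\mathbb H}\|h\|_{\mathbb H}$. For a tensor $M$, the function $\langle M,x^{\otimes j}\rangle$ has norm at most $\|M\|/\sqrt{p_j}$.*
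2. *We have $\|K_x-K_{x'}\|_{\mathbb H}^2\le C\|x-x'\|$ and*
$$|\langle K_x-K_{x'},K_z-K_{z'}\rangle_{\mathbb H}|\le C\,\frac{\|x-x'\|\,\|z-z'\|}{\|x-z\|}.$$
3. *Let $d'\in\{d,d+1\}$ be odd, and view $\mathbb S$ as a subset of $\mathbb R^{d'}$. Restriction maps the Sobolev space $H^{(d'+1)/2}(\mathbb R^{d'})$ into $\mathbb H$, with norm bounded by a constant $C_d$.*

**Proof.** Part 1 follows from $p_0^{m_0-2}K^2\preceq K^{m_0}\preceq m_0K$ and from $p_j(x^\top z)^j\preceq K$.

For part 2, the function $\xi\mapsto\Psi(\|\xi\|)$ is $C$-Lipschitz on $\{\|\xi\|\le2\}$, and its Hessian has norm at most $C/\|\xi\|$. The Lipschitz bound gives the first claim. It also bounds the inner product by $C\min\{\|x-x'\|,\|z-z'\|\}$, which suffices when $\|x-z\|\le4\max\{\|x-x'\|,\|z-z'\|\}$. Otherwise the segments $[x,x']$ and $[z,z']$ are at distance at least $\|x-z\|/2$, and we integrate the Hessian over both.

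For part 3, the stated Sobolev space is the space of the kernel $e^{-\|x-z\|}$ (Wendland 2005). We have

$$e^{-\rho}=\frac1{2\sqrt\pi}\int_0^\infty e^{-u\rho^2}u^{-3/2}e^{-1/(4u)}du.$$

Substituting $\rho^2=2-2t$ shows that, for $j\ge1$, the $j$-th Taylor coefficient of this kernel on $\mathbb S$ is at most

$$C\int_0^\infty e^{-2u}\frac{(2u)^j}{j!}u^{-3/2}du\le Cj^{-3/2}.$$

By Lemma 1, $e^{-\|x-z\|}\preceq CK$ on $\mathbb S$. ∎

## Appendix B: Proofs for Section 4

The following lemma is the core of the argument. It uses the exact constant $m$ in Lemma 1 to cancel the uncontrolled norm of the influence coefficient.

**Lemma 3 (Localization).** *Let $\mathcal Z$ contain $\mathcal X$, let $z_p\in\mathcal Z$, and let $m\ge m_0$. Then the function*

$$h(x)=\alpha(z_p,x)\Big(1-\Big(\frac{K(x,z_p)}{1+\lambda}\Big)^{m-1}\Big)$$

*satisfies $\|h\|_{\mathcal X}^2\le m-1$.*

**Proof.** Adjoin to $\mathbb S$ the symbols $1,\dots,N$, called nodes, and evaluate $K$ at node $i$ as at $z_i$. Let $J(a,a')=1$ if $a=a'$ is a node, and $J(a,a')=0$ otherwise. Put $\theta=1/(1+\lambda)$ and $\tilde K=\theta K+(1-\theta)J$. Then

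$$\tilde K^m=\theta^mK^m+(1-\theta^m)J\preceq m\tilde K. \tag{4}$$

An element of the space of $\tilde K$ is a pair $(h,\xi)\in\mathbb H\times\mathbb R^N$. Its value is $h(x)$ on $\mathbb S$ and $h(z_i)+\xi_i$ at node $i$. Its squared norm is $(1+\lambda)(\|h\|_{\mathbb H}^2+\|\xi\|^2/\lambda)$, with $\xi=0$ when $\lambda=0$. Unmarked norms below refer to this space.

Let $u$ be the minimum-norm function that equals $1$ at node $p$ and $0$ at the other nodes. On $\mathbb S$ it equals $\alpha(z_p,\cdot)$. Let $g=\tilde K(\cdot,p)$, so that $\|g\|=g(p)=1$ and $\langle u,g\rangle=1$. The tensor

$$F=\frac1m\sum_{i=1}^m g^{\otimes(i-1)}\otimes u\otimes g^{\otimes(m-i)}$$

restricts to $ug^{m-1}$ on the diagonal, and $\|F\|^2=(\|u\|^2+m-1)/m$. By (4),

$$\|ug^{m-1}\|^2\le m\|F\|^2=\|u\|^2+m-1 .$$

The function $u-ug^{m-1}$ vanishes at every node, so it is orthogonal to $u$. Hence

$$\|u-ug^{m-1}\|^2=\|ug^{m-1}\|^2-\|u\|^2\le m-1.$$

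This function is the pair $(h,\xi)$ with $\xi_i=-h(z_i)$. Its squared norm is therefore at least $\|h\|_{\mathcal X}^2$. ∎

**Proof of Theorem 1.** Write $\Delta=\sum_p r_p\,\alpha(z_p,\cdot)$.

*The $\|r\|_1$ bound.* For $j\ge0$, let $h_{pj}$ be the function in Lemma 3 with $m=2^jm_0+1$. Then $\|h_{pj}\|_{\mathcal X}^2\le2^jm_0$. Given $x\ne z_p$, choose $j$ with $2^{-j}<\|x-z_p\|\le2^{1-j}$. Lemma 1 gives $|K(x,z_p)|^{2^jm_0}\le e^{-cm_0}$, so $|\alpha(z_p,x)|\le C|h_{pj}(x)|$. Consequently,

$$\alpha(z_p,x)^2\le C\|x-z_p\|^{-\gamma}\sum_{j\ge0}2^{-j\gamma}h_{pj}(x)^2 .$$

By (A1), the test input has no atoms. The Cauchy–Schwarz inequality thus gives $|\Delta|\le CUW$ almost surely, where

$$U(x)^2=\sum_{p,j}|r_p|\,2^{-j\gamma}h_{pj}(x)^2,\qquad W(x)^2=\sum_p|r_p|\,\|x-z_p\|^{-\gamma}.$$

For finitely many functions $h_i$ and independent standard Gaussians $g_i$,

$$\mathbb E_x\Big(\sum_ih_i(x)^2\Big)^{1/2}=\sqrt{\frac\pi2}\;\mathbb E_g\Big\|\sum_ig_ih_i\Big\|_{L^1}\le\sqrt{\frac\pi2}\;\mathcal R\Big(\sum_i\|h_i\|_{\mathcal X}^2\Big)^{1/2}.$$

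Since $\gamma>1$, monotone convergence gives $\mathbb E_xU\le C\mathcal R\|r\|_1^{1/2}$. Assumption (A1) gives $\mathbb E_xW^2\le\Gamma\|r\|_1$. By Hölder's inequality,

$$\|\Delta\|_{L^{2/3}}\le C\|U\|_{L^1}\|W\|_{L^2}\le C\mathcal R\|r\|_1 .$$

*The $\|r\|_2$ bound.* Let $\lambda>0$, $\mathbf K=\mathbf K_{\mathcal Z}$ and $\mathbf Q=(\mathbf K+\lambda\mathbf I)^{-1}$. Then

$$\|\Delta\|_{\mathcal X}^2\le r^\top\mathbf Q(\mathbf K+\mathbf K^2/\lambda)\mathbf Qr=r^\top\mathbf K\mathbf Qr/\lambda\le\|r\|_2^2/\lambda .$$

Hence $\|\Delta\|_{L^{2/3}}\le\|\Delta\|_{L^1}\le\mathcal R\|r\|_2/\sqrt\lambda$.

*The bound on $\mathbb E\,\mathcal R$.* Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Condition on $x_1,\dots,x_{n_1}$, and let $i(x)$ be the first index of a nearest one to $x$. With $\mathbf e_i$ the standard basis vectors, define in $\mathbb H\oplus\mathbb R^{n_1}$

$$\varphi(x)=\big(K_x-K_{x_{i(x)}},\ \sqrt\lambda\,\mathbf e_{i(x)}\big),\qquad \Theta_h=\big(h,\ (h(x_i)/\sqrt\lambda)_{i\le n_1}\big).$$

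The second components are omitted if $\lambda=0$. If $\|h\|_{\mathcal X}\le1$, then $\|\Theta_h\|\le1$ and $h(x)=\langle\Theta_h,\varphi(x)\rangle$. In addition, $n_2^{-1}\sum_{i>n_1}|h(x_i)|\le\sqrt{\lambda/n_2}$.

Symmetrization and the contraction inequality, applied to the last $n_2$ inputs, give

$$\mathbb E\sup_{\|\Theta\|\le1}\Big(\mathbb E_x|\langle\Theta,\varphi(x)\rangle|-\frac1{n_2}\sum_{i>n_1}|\langle\Theta,\varphi(x_i)\rangle|\Big)\le2\sqrt{\frac{\mathbb E_x\|\varphi(x)\|^2}{n_2}} .$$

By Lemma 2, $\|\varphi(x)\|^2\le C\|x-x_{i(x)}\|+\lambda$. Averaging over the first $n_1$ inputs and using Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** Expanding the squares gives

$$\|f^*-f_{ntk}\|_{\mathcal X}^2=\|f^*\|_{\mathbb H}^2-\mathcal C(\mathcal Y)^2 .$$

Hence $\|f^*-f_{ntk}\|_{L^1}\le B\mathcal R$ and $\sup|f_{ntk}|\le\|f_{ntk}\|_{\mathbb H}\le\mathcal C(\mathcal Y)\le B$. The residuals of inserted points in Proposition 1 are thus at most $1+B$ in absolute value.

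Put $M=\min\{k,\sqrt{k/\lambda}\}\ge1$. By Theorem 1 and the subadditivity of $t^{2/3}$, every admissible insertion satisfies

$$\operatorname{err}(f')\le\mathbb E_x|f'-f^*|^{2/3}\le C(\mathcal RM)^{2/3}.$$

With $T=\sqrt{n/(\delta_n+\lambda)}$, Jensen's inequality gives $\mathbb E\operatorname{Err}_k\le C(M/T)^{2/3}$.

Let $\theta=k/k_\star$. We may assume $\theta\le1$. Since $k_\star=T+\lambda T^2$, either $k\le2\theta T$ or $k\le2\theta\lambda T^2$. In both cases $M\le2\sqrt\theta\,T$. ∎

## Appendix C: Proofs for Section 5

In the next two lemmas, $V$ is any four-dimensional subspace, $\Pi$ is the orthogonal projection onto it, and $v\in V$ is a unit vector.

**Lemma 4.** *Let $A\ge2$ and $\ell=\lceil A+\lambda A^2\rceil$. There is a set $\mathcal P\subset V\cap\mathbb S$ of $2\ell$ points, with labels $\sigma\in\{-1,1\}^{\mathcal P}$, whose fit $w$ satisfies*

$$|w(x)-a\,v^\top x|\le CA\|\Pi x\|^2\qquad\text{for all }x\in\mathbb S,$$

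*for some $a\in[cA,A]$.*

**Proof.** Two independent uniform points on a unit 2-sphere have mean inverse distance one. So there are distinct unit vectors $\zeta_1,\dots,\zeta_\ell\in V\cap v^\perp$ with $\sum_{i\ne j}\|\zeta_i-\zeta_j\|^{-1}\le\ell^2$. Put $\epsilon=1/A$, and give the points $z_i^\pm=\sqrt{1-\epsilon^2}\,\zeta_i\pm\epsilon v$ the labels $\pm1$.

We have $\ell\epsilon\ge1$ and $\ell\epsilon^2\ge\lambda$. By Lemma 2,

$$\sigma^\top(\mathbf K_{\mathcal P}+\lambda\mathbf I)\sigma=\Big\|\sum_i(K_{z_i^+}-K_{z_i^-})\Big\|_{\mathbb H}^2+2\ell\lambda\le C\ell\epsilon+C\ell^2\epsilon^2+2\ell\lambda\le C\ell^2\epsilon^2 .$$

Let $\mathbf c=(\mathbf K_{\mathcal P}+\lambda\mathbf I)^{-1}\sigma$ and $E=\sigma^\top\mathbf c$. By the Cauchy–Schwarz inequality, $E\ge(2\ell)^2/(C\ell^2\epsilon^2)\ge cA^2$.

Set $M_j=\sum_{z\in\mathcal P}\mathbf c_z\,z^{\otimes j}$. Then

$$w(x)=\sum_jp_j\langle M_j,(\Pi x)^{\otimes j}\rangle,\qquad \sum_jp_j\|M_j\|^2=\mathbf c^\top\mathbf K_{\mathcal P}\mathbf c\le E .$$

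Reflection along $v$ swaps $z_i^+$ with $z_i^-$, preserves the kernel and negates $\sigma$. So it negates $\mathbf c$, which gives $M_0=0$ and $M_1=\epsilon Ev$. It follows that $p_1\epsilon^2E^2\le E$, that is, $E\le A^2/p_1$.

The term $j=1$ of $w(x)$ is $a\,v^\top x$ with $a=p_1\epsilon E\in[cA,A]$. By Cauchy–Schwarz, the sum of the terms $j\ge2$ has modulus at most $\sqrt E\,\|\Pi x\|^2$. ∎

**Lemma 5.** *Suppose that $\|\Pi x_i\|=\eta$ for all $i$, with $\eta\in[0,1/2]$. Let $F_\xi$ be the fit to labels $\xi$ on $\mathcal X$ and $0$ on $\mathcal P$. Then $\|F_\xi\|_{\mathbb H}\le C\,\mathcal C(\xi)$. The predictors obtained by inserting $(\mathcal P,\pm\sigma)$ are*

$$f^\pm=F_{\mathcal Y}\pm\big(w-F_{w(\mathcal X)}\big). \tag{5}$$

**Proof.** The polynomial $\chi(x)=(1-\|\Pi x\|^2)/(1-\eta^2)$ equals $1$ on $\mathcal X$ and $0$ on $\mathcal P$. By Lemma 2, $\|\chi\|_{\mathbb H}\le C$, and so $\|\chi h\|_{\mathbb H}\le C\|h\|_{\mathbb H}$ for all $h$. Let $h$ be the fit to $(\mathcal X,\xi)$. In the problem that defines $F_\xi$, the objective (1) at $\chi h$ is at most $C\,\mathcal C(\xi)^2$. This proves the norm bound.

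As in Proposition 1, $w$ is also the fit to labels $w(\mathcal X)$ on $\mathcal X$ and $\sigma$ on $\mathcal P$. Linearity gives (5). ∎

Under (A2) we have $\mathcal C(\mathcal Y)\le B$. So there is a constant $B'$ with $\sup|F_{\mathcal Y}|\le B'-1$.

**Proof of Theorem 3.** Use the points of Lemma 4, and put $F=F_{w(\mathcal X)}$ and $G=w-F$. Since $|w(x_i)|\le CA\eta$, Lemma 5 gives $\|F\|_{\mathbb H}\le CA\eta\,\mathcal C_{\max}$.

Fix the training set. Let $x,x'$ be test inputs with the same $b$ and independent noises $e,e'$, so that $\|x-x'\|\le2\eta$. Let $(z,z')$ be an independent copy of $(x,x')$, and let $\varsigma$ be the sign of $F(x)-F(x')$. By Lemma 2 and (A1),

$$\begin{aligned}
\mathbb E|F(x)-F(x')|&=\big\langle F,\ \mathbb E[\varsigma\,(K_x-K_{x'})]\big\rangle_{\mathbb H}\\
&\le\|F\|_{\mathbb H}\big(\mathbb E|\langle K_x-K_{x'},K_z-K_{z'}\rangle_{\mathbb H}|\big)^{1/2}\\
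&\le C\eta\|F\|_{\mathbb H}\big(\mathbb E\|x-z\|^{-1}\big)^{1/2}\le CA\eta^2\,\mathcal C_{\max}.
\end{aligned}$$

We also have $\mathcal C_{\max}^2\ge1/(1+\lambda)\ge1/2$. Together with Lemma 4, this gives

$$G(x)-G(x')=a\eta\,v^\top(e-e')+S,\qquad \mathbb E|S|\le CA\eta^2\,\mathcal C_{\max}.$$

The variable $v^\top e$ has density $\frac2\pi\sqrt{1-s^2}\le1$. Hence, for every $t>0$,

$$\begin{aligned}
\Pr\big[|G(x)-G(x')|\le2B'\big]&\le\Pr[|S|>a\eta t]+\Pr\Big[|v^\top(e-e')|\le t+\frac{2B'}{a\eta}\Big]\\
&\le\frac{C\eta\,\mathcal C_{\max}}{t}+2t+\frac{C}{A\eta}.
\end{aligned}$$

Given $b$, the inputs $x$ and $x'$ are i.i.d. By Jensen's inequality, the left side is at least $\Pr[|G(x)|\le B']^2$. Taking $t=\sqrt{\eta\,\mathcal C_{\max}}$ gives

$$\Pr[|G(x)|\le B']\le C(\eta\,\mathcal C_{\max})^{1/4}+C(A\eta)^{-1/2}.$$

Whenever $|G(x)|>B'$, identity (5) shows that one of $yf^+(x)$ and $yf^-(x)$ is below $-1$. Thus $\operatorname{err}(f^+)+\operatorname{err}(f^-)\ge\Pr[|G(x)|>B']$, and the theorem follows. ∎

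**Proof of Theorem 4(a).** Here constants may depend on $d$, $\mu$ and the classes.

*The assumptions.* Projecting onto $V^\perp$ shows that $\Pr[\|x-z\|\le\rho]\le C\rho^D$, uniformly in $z$ and in $\eta\le1/2$. So (A1) holds with $\gamma=(1+D)/2$. As $\eta$ ranges over $[0,1/2]$, the inputs of the two classes stay in two fixed disjoint compact sets. Some smooth compactly supported function equals $1$ on one set and $-1$ on the other, so (A2) holds by Lemma 2.

*Upper bound.* The nearest of $\lfloor n/2\rfloor$ samples from $\mu$ is farther than $\rho$ from $b$ with probability at most $e^{-cn\rho^D}$. Since $1/n\le\tau$, we have $\eta\le\tau$. Hence $\delta_n\le Cn^{-1/D}+2\eta\le C\tau$. Therefore $k_\star\ge c\bar k$, and Theorem 2 applies.

*Lower bound.* Let $\rho_i$ be the distance from $x_i$ to the nearest other training input. Interpolate any $\xi\in[-1,1]^n$ by rescaled copies of a fixed smooth bump, supported in the disjoint open balls of radius $\rho_i/2$ around the points $x_i$. In the integer-order space $H^{(d'+1)/2}(\mathbb R^{d'})$ these bumps are orthogonal, with squared norms at most $C/\rho_i$. By Lemma 2,

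$$\mathcal C_{\max}^2\le\min\Big\{C\sum_i\rho_i^{-1},\ \frac n\lambda\Big\}.$$

Since $\Pr[\rho_i\le\rho]\le Cn\rho^D$ and $D>1$, we have $\mathbb E\rho_i^{-1}\le Cn^{1/D}$. Thus $\mathbb E\,\mathcal C_{\max}^2\le Cn/\tau$, and $\mathbb E(\eta\,\mathcal C_{\max})^{1/4}\le C\theta^{1/4}$.

Now apply Theorem 3 with $A=\theta^{-2}\sqrt{n/\tau}\ge4$. Then $A\eta=1/\theta$, and the attack uses at most $4(A+\lambda A^2)\le4\theta^{-4}\bar k$ points. ∎

**Proof of Theorem 4(b).** *Upper bound.* The function $z\mapsto\mathbb E\|\nu-z\|^{-2}$ is radial, and it is superharmonic on $\mathbb R^{d-1}$ because $d-1\ge4$. It is therefore at most its value $1$ at the origin. So (A1) holds with $\gamma=\Gamma=2$. Assumption (A2) holds with $f^*$ equal to $\sqrt2$ times the first coordinate. As $\delta_n+\lambda\le3$, Theorem 2 applies.

*Lower bound.* We may assume that $d\ge C_1n$ for a large constant $C_1$, since otherwise the claim is empty. By Theorem 5.58 of Vershynin (2012), the Gram matrix of $\nu_1,\dots,\nu_n$ then has all eigenvalues in $[1/2,2]$ with probability at least $1-2e^{-n}$. Fix a training set with this property.

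Let $q$ be the minimum-norm solution of $\nu_i^\top q=y_i$ for all $i$. Then $n/2\le\|q\|^2\le2n$. The unit vector

$$v=\frac{(1,-q)}{\sqrt{1+\|q\|^2}}$$

is orthogonal to every $x_i$. Let $V$ be spanned by $v$ and three orthonormal vectors that are orthogonal to the first coordinate axis and to every $x_i$. These three vectors are also orthogonal to $v$.

Now $\Pi x_i=0$, so $w(\mathcal X)=0$ by Lemma 4. Lemma 5 with $\eta=0$ gives $f^-=F_{\mathcal Y}-w$. For a test point,

$$y\,v^\top x=\frac{1-y\,q^\top\nu}{\sqrt{2(1+\|q\|^2)}},\qquad \mathbb E(q^\top\nu)^2\le\frac{2n}{d-1},\qquad \mathbb E\|\Pi x\|^2\le\frac Cn .$$

Fix a sufficiently small constant $c_1$. By Markov's inequality, outside an event of probability $C(n/d+n^{-1/2})$ we have $|q^\top\nu|\le1/2$ and $\|\Pi x\|^2\le c_1/\sqrt n$. In that case $y\,v^\top x\ge1/(5\sqrt n)$, and Lemma 4 gives $y\,w(x)\ge cA/\sqrt n$.

Choose $A=C_2\sqrt n$ with $C_2$ so large that this lower bound exceeds $B'$. Then $yf^-(x)\le-1$. The attack uses at most $4(A+\lambda A^2)\le C\bar k$ points. ∎

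**Proof of Proposition 2.** Fix $z\in\mathbb S\setminus\mathcal X$ and a unit vector $v\perp z$. Let $f_\epsilon^+$ be the fit after inserting $z^\pm=\sqrt{1-\epsilon^2}\,z\pm\epsilon v$ with labels $\pm1$. Let $f_\epsilon^-$ be the fit with these two labels exchanged.

Along a unit-speed great circle, $x^{\otimes j}$ moves at speed $\sqrt j$. Since $\sum_j jp_j<\infty$, dominated convergence gives the following limits in $\mathbb H$ as $\epsilon\to0$:

$$\psi_\epsilon=\frac{K_{z^+}-K_{z^-}}{2\epsilon}\to\psi,\qquad \bar K_\epsilon=\frac{K_{z^+}+K_{z^-}}2\to K_z,\qquad\text{where }\psi(x)=\phi'(x^\top z)\,v^\top x .$$

The function $\epsilon f_\epsilon^\pm$ is the minimum-norm element whose inner products with $K_{x_i}$, $\bar K_\epsilon$ and $\psi_\epsilon$ are $\epsilon y_i$, $0$ and $\pm1$. The limits $K_{x_i}$, $K_z$ and $\psi$ represent distinct point evaluations and a directional derivative. They are linearly independent because $\mathbb H$ contains all polynomials. Hence $\epsilon f_\epsilon^\pm\to\pm g$ for a nonzero $g$ in their span.

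The function $g$ is continuous, and it is real analytic on the connected set $\mathbb S\setminus\{\pm z,\pm x_1,\dots,\pm x_n\}$. So $g\ne0$ almost everywhere. For almost every $x$, the values $f_\epsilon^+(x)$ and $f_\epsilon^-(x)$ therefore have opposite signs once $\epsilon$ is small. It follows that $\operatorname{err}(f_\epsilon^+)+\operatorname{err}(f_\epsilon^-)\to1$, and so $\operatorname{Err}_2\ge1/2$. ∎
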